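# Lower bounds for estimating the memory of fractional birth and fractional death processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order $\nu$ of a fractional Yule or death process can be estimated from $n$ inter-event times with an error of order $n^{-1/2}$, provided that the memory kernel is exactly a power. We determine how much of this accuracy survives when the kernel is unknown. For arbitrary known rates, every $n$ and every time scale, we find up to constants the minimax risk for the Laplace exponent and its local order, in a neighbourhood of the fractional model with $0<\nu<1$. For linear rates, the error $n^{-1/2}$ is attainable only at time scales of order $n^{-1/\nu}$. At a fixed scale the best error is of order $(\ln n)^{-1/2}$. At scales much longer or shorter than $n^{-1/\nu}$ where consistent estimation is possible, we obtain the exact local minimax constants and estimators that attain them. If the local order is bounded away from zero and approaches its small-time limit with a known exponent $\kappa$, the minimax rate for that limit under linear rates is $n^{-\min\{1/2,\,2\kappa/(1+2\kappa)\}}$. The limit theorem of Cahoy and Polito for the least squares estimator of $\nu$ extends to all such kernels exactly when $\kappa>1/2$. We also compute the optimal error exponent for testing a fractional process with linear rates against its tempered version.

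## 1 Introduction

Fractional birth processes (Uchaikin et al. 2008; Orsingher and Polito 2010) and fractional death processes (Orsingher et al. 2010) describe populations with memory. Cahoy and Polito (2014) estimated their order $\nu$ by regressing the logarithms of the inter-event times on the logarithms of the rates. They obtained confidence intervals of length proportional to $n^{-1/2}$, and adapted the method to other sequences of rates.

In these models one number governs the memory at all time scales. The inter-event times, however, shrink as the rates grow, and for linear rates most of them are of order $n^{-1/\nu}$. We ask how far the results above can be extended when the power form of the kernel is not taken for granted.

We first recall the general model (see Meerschaert et al. 2011; Kochubei 2011). By a *clock* we mean the Laplace exponent
$$\phi(s)=ds+\int_0^\infty(1-e^{-st})\,\Pi(dt),\qquad \phi(\infty)=\infty,$$
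of a subordinator $D$. The tail $\Pi(t,\infty)$ is the memory kernel. Run a pure birth or pure death chain with known rates $\theta_1,\dots,\theta_n>0$ on the inverse of $D$. Its inter-event times are $T_j=D(\tau_j)-D(\tau_{j-1})$, where $\tau_j=\sum_{i\le j}E_i/\theta_i$ and the $E_i$ are standard exponential variables, independent of each other and of $D$. Hence the $T_j$ are independent, and
$$\mathbb E\,e^{-sT_j}=\frac{\theta_j}{\theta_j+\phi(s)}.\tag{1.1}$$

The fractional Yule process with intensity $\lambda$ has $\theta_j=j$ and the clock $\phi_0(s)=s^\nu/\lambda$. Up to the order of the observations, so do the fractional linear and sublinear death processes with $n$ individuals, observed until extinction. We call $\theta_j=j$ the *linear rates*.

The *local order* of a clock at the time scale $1/s$ is
$$\nu_\phi(s)=s\phi'(s)/\phi(s)\in(0,1].$$
It equals $\nu$ at every scale when $\phi=\phi_0$. We show that the effective sample size for estimating $\ln\phi(s)$ or $\nu_\phi(s)$ near $\phi_0$ is
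$$I_n(a)=\sum_{j=1}^n w(\theta_j/a),\qquad w(y)=\frac{y}{(1+y)^2},\qquad a=\phi_0(s).\tag{1.2}$$
Table 1 lists the consequences for linear rates.

**Table 1.** Local minimax squared-error risks for linear rates and $0<\nu<1$, when $I_n(a)\to\infty$. Precise statements are in Theorems 3.2 and 3.3.

| | long scales, $a/n\to0$ | $a\asymp n$ | short scales, $a/n\to\infty$ |
|---|---|---|---|
| $I_n(a)$ | $\sim a\ln\dfrac n{1+a}$ | $\asymp n$ | $\sim\dfrac{n^2}{2a}$ |
| risk for $\ln\phi(s)$ | $\sim\dfrac{2-2^\nu}{I_n(a)}$ | $\asymp\dfrac1n$ | $\sim\dfrac{2^{-\nu}}{I_n(a)}$ |
| risk for $\nu_\phi(s)$ | $\sim\dfrac{\nu(1-\nu)2^{\nu-2}}{I_n(a)}$ | $\asymp\dfrac1n$ | $\sim\dfrac{\nu(1+\nu)2^{-\nu-2}}{I_n(a)}$ |

Thus $n$ births are worth only about $\ln n$ observations at any fixed time scale. At the other end, the shortest intervals carry information on scales far below $n^{-1/\nu}$. We use them to improve on the regression by a power of $n$ when the kernel is only approximately a power.

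The estimators of Cahoy et al. (2010), Kerger and Kobayashi (2020) and Mendel and Fried (2025) are also built on a stable clock. Nonparametric limit theorems and information bounds are known for identically distributed increments of a Lévy process (Trabs 2015; Nickl et al. 2016; Coca 2018). They do not cover (1.1), where each observation has its own scale, and we know of no earlier lower bounds for this model.

Several ideas are borrowed. Moment equations for a Laplace exponent under exponential sampling appear in Ravner et al. (2019). The second-order class and the two-point argument of Section 3.3 follow Hall and Welsh (1984), whose rate for identically distributed data is $n^{-\kappa/(1+2\kappa)}$. A threshold at half the leading index also occurs in Aït-Sahalia and Jacod (2012), in the identification of a second Blumenthal–Getoor index.

Section 2 bounds the information in a single inter-event time. Section 3 gives the estimators and the matching lower bounds. Section 4 treats the least squares estimator and the tempered process, and Section 5 lists what remains open.

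## 2 More properties of the inter-event times

Fix $0<\nu<1$. Positive constants $c,C$ may change from line to line. Up to Section 3.2 they depend only on $\nu$ and on the function $h$ introduced below. We often use
$$w(y)=w(1/y)\le\min\{y,1/y\},\qquad e^{-|v|}\le w(ye^v)/w(y)\le e^{|v|}.\tag{2.1}$$

Let $f_x$ be the Mittag-Leffler density with Laplace transform $x/(x+z^\nu)$. Its classical integral representation is
$$f_x(t)=\frac{\sin\pi\nu}{\pi}\int_0^\infty\frac{e^{-rt}\,xr^\nu\,dr}{x^2+2xr^\nu\cos\pi\nu+r^{2\nu}}\ \ge\ c\int_0^\infty e^{-rt}w(r^\nu/x)\,dr.\tag{2.2}$$
Dominated convergence gives
$$\lim_{x\to\infty}xf_x(t)=\ell(t):=\frac{\nu t^{-1-\nu}}{\Gamma(1-\nu)},\qquad \lim_{x\to0}\frac{f_x(t)}x=u(t):=\frac{t^{\nu-1}}{\Gamma(\nu)}.\tag{2.3}$$
These are the Lévy density and the potential density of the clock $z^\nu$.

Let $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$, with its boundary oriented upwards, and put
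$$\mathcal L^{-1}G(t)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}e^{zt}G(z)\,dz.$$
Suppose that $G$ is analytic on a neighbourhood of $\Sigma$ and that $|z|^p|G(z)|$ is bounded on $\Sigma$ for some $0<p<1$. Then Fubini's theorem and Cauchy's formula show that $\mathcal L^{-1}G$ has Laplace transform $G$.

**Lemma 2.1.** *Suppose that $|G(z)|\le b(r)\,w(r^\nu/x)$ for $z\in\partial\Sigma$ and $|z|=r$. Then $g=\mathcal L^{-1}G$ satisfies*
$$\frac{|g(t)|^2}{f_x(t)}\le C\int_0^\infty e^{-rt/\sqrt2}\,b(r)^2\,w(r^\nu/x)\,dr.\tag{2.4}$$
*Consequently $|g|\le C(\sup b)f_x$ and*
$$\int_0^\infty\frac{|g|^2}{f_x}\,dt\le C\int_0^\infty b(r)^2\,w(r^\nu/x)\,\frac{dr}r.$$

*Proof.* On $\partial\Sigma$ we have $|e^{zt}|=e^{-rt/\sqrt2}$. Rescaling $r$ by $\sqrt2$ and using (2.1) and (2.2), we find
$$\int_0^\infty e^{-rt/\sqrt2}\,w(r^\nu/x)\,dr\le Cf_x(t).$$
This gives the pointwise bound on $g$. Together with the Cauchy–Schwarz inequality it gives (2.4). Integrating (2.4) in $t$ gives the last claim. ∎

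Call $h$ *admissible* if it is analytic on a neighbourhood of $\Sigma$, bounded on $\Sigma$, and real on $(0,\infty)$. For such $h$ write
$$Q(x)=\int_0^\infty|h(re^{3\pi\mathrm i/4})|^2\,w(r^\nu/x)\,\frac{dr}r.$$

**Lemma 2.2.** *Let $h$ be admissible and $|\epsilon|\le c$. Then $z^\nu(1+\epsilon h(z))$ is a clock without drift, and its Lévy density lies between $(1-C|\epsilon|)\ell$ and $(1+C|\epsilon|)\ell$. Let $f_{x,\epsilon}$ be the density with Laplace transform*
$$F_\epsilon(z)=\frac x{x+z^\nu(1+\epsilon h(z))}.$$
*Its Fisher information $J_\epsilon(x)$ about $\epsilon$ satisfies, for all $x>0$,*
$$J_\epsilon(x)\le CQ(x),\qquad J_\epsilon(x)\le J_0(x)+C|\epsilon|Q(x).$$

*Proof.* The function $K=\mathcal L^{-1}[z^{\nu-1}(1+\epsilon h)]$ is real. Bounding the contour integrals gives
$$|K(t)|\le Ct^{-\nu},\qquad |K'(t)+\ell(t)|\le C|\epsilon|t^{-1-\nu}.$$
An integration by parts gives $z^\nu(1+\epsilon h(z))=\int_0^\infty(1-e^{-zt})(-K'(t))\,dt$. This proves the first claim.

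We may assume $|\epsilon h|\le1/2$. On $\Sigma$, the argument of $z^\nu(1+\epsilon h)$ is then at most $11\pi/12$ in absolute value. So the denominator of $F_\epsilon$ has modulus at least $c(x+|z|^\nu)$. It follows that $f_{x,\epsilon}=\mathcal L^{-1}F_\epsilon$, that we may differentiate under the integral, and that
$$|\partial_\epsilon F_\epsilon|+|\partial^2_\epsilon F_\epsilon|\le C|h(z)|\,w(|z|^\nu/x).$$
Apply Lemma 2.1 to $F_\epsilon-F_0$, to $\partial_\epsilon F_\epsilon$, and to the difference of the derivatives at $\epsilon$ and at $0$. With a dot for $\partial_\epsilon$, we obtain
$$f_{x,\epsilon}\ge(1-C|\epsilon|)f_x,\qquad \int\frac{\dot f_{x,\epsilon}^{\,2}}{f_x}\le CQ(x),\qquad \int\frac{(\dot f_{x,\epsilon}-\dot f_{x,0})^2}{f_x}\le C\epsilon^2Q(x).$$
Both bounds on $J_\epsilon$ follow. ∎

Table 2 lists the four perturbations that turn out to be least favourable.

**Table 2.** Least favourable perturbations.

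| scale | target | $k(t)$ | $h(z)$ | $V$ |
|---|---|---|---|---|
| long | $\ln\phi(s)$ | $1-e^{-t}$ | $1+z^{-\nu}\{1-(1+z)^\nu\}$ | $2-2^\nu$ |
| long | $\nu_\phi(s)$ | $te^{-t}-\nu(1-e^{-t})$ | $\nu\left(\frac z{1+z}\right)^{1-\nu}-\nu$ | $\nu(1-\nu)2^{\nu-2}$ |
| short | $\ln\phi(s)$ | $-e^{-t}$ | $\left(\frac z{1+z}\right)^\nu$ | $2^{-\nu}$ |
| short | $\nu_\phi(s)$ | $(t-\nu)e^{-t}$ | $\nu\left(\frac z{1+z}\right)^{1+\nu}$ | $\nu(1+\nu)2^{-\nu-2}$ |

Each $h$ is admissible. We have $V=h(1)$ for the target $\ln\phi(s)$, and $V=h'(1)$ for the target $\nu_\phi(s)$. The identities $\int(1-e^{-zt})\ell\,dt=z^\nu$ and $\int e^{-zt}u\,dt=z^{-\nu}$, and their derivatives, give
$$\text{long:}\qquad z^\nu h(z)=\int_0^\infty(1-e^{-zt})\,k\ell\,dt,\qquad \int_0^\infty k^2\ell\,dt=V,\tag{2.5}$$
$$\text{short:}\qquad z^{-\nu}h(z)=-\int_0^\infty e^{-zt}\,ku\,dt,\qquad \int_0^\infty k^2u\,dt=V.\tag{2.6}$$

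**Lemma 2.3.** *In the long rows of Table 2, $Q(x)\le C\min\{1,1/x\}$, and $xJ_0(x)\to V$ as $x\to\infty$. In the short rows, $Q(x)\le Cx$, and $J_0(x)/x\to V$ as $x\to0$.*

*Proof.* We have $\dot f_{x,0}=-\mathcal L^{-1}[xz^\nu h/(x+z^\nu)^2]$.

In the long rows, $|h(z)|\le C\min\{1,|z|^{-\nu}\}$. The bound on $Q$ follows from $\int w(r^\nu/x)\,dr/r=1/\nu$ and $w(r^\nu/x)\le r^\nu/x$. By (2.5), $\mathcal L^{-1}[z^{\nu-1}h](t)=\int_t^\infty k\ell$. Hence, as $x\to\infty$,
$$x\dot f_{x,0}\to-\mathcal L^{-1}[z^\nu h]=k\ell.$$
By (2.3), $x\dot f_{x,0}^{\,2}/f_x\to k^2\ell$. By (2.4), this convergence is dominated by $C\int e^{-rt/\sqrt2}|h|^2r^\nu\,dr$, which is integrable in $t$.

In the short rows, $|h(z)|\le C\min\{1,|z|^\nu\}$, and we use $w(r^\nu/x)\le xr^{-\nu}$. This bounds $Q$. By (2.6), $\dot f_{x,0}/x\to-\mathcal L^{-1}[z^{-\nu}h]=ku$ as $x\to0$. Thus $\dot f_{x,0}^{\,2}/(xf_x)\to k^2u$, with the integrable majorant $C\int e^{-rt/\sqrt2}|h|^2r^{-\nu}\,dr$. ∎

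## 3 Parameter estimation

### 3.1 Estimation at a given time scale

#### 3.1.1 Point estimation

Define $\widehat\phi(s)$ as the unique positive solution of
$$\sum_{j=1}^n\frac{\theta_j}{\theta_j+\widehat\phi(s)}=\sum_{j=1}^ne^{-sT_j},$$
and put
$$\widehat\nu(s)=\min\Big\{1,\ \frac1{I_n(\widehat\phi(s))}\sum_{j=1}^nsT_je^{-sT_j}\Big\}.$$

**Theorem 3.1.** *For all rates, every $n$, every $s>0$ and every clock $\phi$,*
$$\mathbb E\Big[1\wedge\big(\ln\widehat\phi(s)-\ln\phi(s)\big)^2\Big]\le\frac4{I_n(\phi(s))},\qquad \mathbb E\big(\widehat\nu(s)-\nu_\phi(s)\big)^2\le\frac4{I_n(\phi(s))}.$$

*Proof.* Put $p_j=\theta_j/(\theta_j+\phi(s))$ and $I=I_n(\phi(s))=\sum p_j(1-p_j)$. By (1.1) and its derivative, $e^{-sT_j}$ has mean $p_j$ and $sT_je^{-sT_j}$ has mean $\nu_\phi(s)p_j(1-p_j)$. Both variables lie in $[0,1]$, so both have variance at most $p_j(1-p_j)$. Let $A=A(s)$ and $B=B(s)$ be their respective centred sums over $j$. Then
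$$\mathbb EA^2,\ \mathbb EB^2\le I,\qquad \mathbb EA^4,\ \mathbb EB^4\le3I^2+I.\tag{3.1}$$

Write $\Delta=\ln(\widehat\phi(s)/\phi(s))$, $\mathcal I(v)=I_n(\phi(s)e^v)$ and $\widehat I=\mathcal I(\Delta)$. The equation defining $\widehat\phi$ reads
$$A=-\int_0^\Delta\mathcal I(v)\,dv.\tag{3.2}$$
By (2.1), $|\mathcal I'|\le\mathcal I$. Therefore $|A|\ge I(1-e^{-|\Delta|})$ and $|\widehat I-I|\le|A|$.

If the truncation in $\widehat\nu$ is inactive, then $(\widehat\nu-\nu_\phi)I=B+\widehat\nu\,(I-\widehat I)$. If it is active, then $0\le(1-\nu_\phi)I\le B+I-\widehat I$. We conclude that
$$1\wedge|\Delta|\le\frac{2|A|}I,\qquad |\widehat\nu(s)-\nu_\phi(s)|\le\frac{|A|+|B|}I.\tag{3.3}$$
Now apply (3.1). ∎

#### 3.1.2 Lower bound

Let $\mathcal N(\delta)$ be the set of clocks without drift whose Lévy density lies between $(1-\delta)\ell/\lambda$ and $(1+\delta)\ell/\lambda$. Their kernels are within a factor $1\pm\delta$ of the fractional kernel at all times. Every $\phi\in\mathcal N(\delta)$ satisfies
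$$\big|\phi^{(m)}/\phi_0^{(m)}-1\big|\le\delta,\qquad m=0,1,2.\tag{3.4}$$
For either target $\Psi(\phi)=\ln\phi(s)$ or $\Psi(\phi)=\nu_\phi(s)$, define
$$R_n(s,\delta)=\inf_{\widehat\Psi}\ \sup_{\phi\in\mathcal N(\delta)}\mathbb E_\phi\big[1\wedge(\widehat\Psi-\Psi(\phi))^2\big].$$
The infimum is over all estimators based on $T_1,\dots,T_n$. They may depend on $\nu$, $\lambda$ and $\delta$.

**Theorem 3.2.** *Let $0<\nu<1$. There are $c,C>0$, depending only on $\nu$, such that for both targets, all rates, all $n$, all $\lambda,s>0$ and all $0<\delta\le1/2$,*
$$c\min\Big\{\delta^2,\frac1{I_n(a)}\Big\}\le R_n(s,\delta)\le C\min\Big\{\delta^2,\frac1{I_n(a)}\Big\},\qquad a=\frac{s^\nu}\lambda.$$

*Proof.* By (3.4), the constant estimator $\Psi(\phi_0)$ has risk at most $C\delta^2$. By (2.1) and (3.4), $I_n(\phi(s))\ge I_n(a)/2$ on $\mathcal N(\delta)$. Theorem 3.1 completes the upper bound.

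For the lower bound we use the van Trees inequality (Gill and Levit 1995) with a squared cosine prior. Consider a smooth family indexed by $|\epsilon|\le\epsilon_0$ with Fisher information at most $J$, and a target whose derivative in $\epsilon$ is at least $m>0$. The inequality states that every estimator has maximal mean squared error at least $m^2/(J+\pi^2/\epsilon_0^2)$. If the target ranges over an interval of length at most one, the same holds for the truncated loss, since we may project the estimator onto that interval.

Take an admissible $h$ and put
$$\phi_\epsilon(z)=\phi_0(z)\big(1+\epsilon h(z/s)\big),\qquad|\epsilon|\le c\delta.$$
By Lemma 2.2 and scaling, these clocks belong to $\mathcal N(\delta)$, and $sT_j$ has the density $f_{x_j,\epsilon}$ with $x_j=\theta_j/a$. Also
$$\ln\phi_\epsilon(s)=\ln a+\ln(1+\epsilon h(1)),\qquad \nu_{\phi_\epsilon}(s)=\nu+\frac{\epsilon h'(1)}{1+\epsilon h(1)}.$$
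Let $m_h$ be $h(1)$ for the first target and $h'(1)$ for the second, and suppose $m_h>0$. If $c$ is small, the derivative of the target is at least $(1-\delta)m_h$. Therefore
$$R_n(s,\delta)\ge\frac{(1-\delta)^2m_h^2}{\sup_{|\epsilon|\le c\delta}\sum_jJ_\epsilon(x_j)+C\delta^{-2}}.\tag{3.5}$$

Choose $h(z)=z/(2+z)^2$. Then $h(1)=1/9$, $h'(1)=1/27$, and $|h(z)|\le C\min\{|z|,1/|z|\}$ on $\Sigma$. By (2.1), $w(r^\nu/x)\le w(x)\max\{r,1/r\}^\nu$. Hence $Q(x)\le Cw(x)$, and the sum in (3.5) is at most $CI_n(a)$ by Lemma 2.2. ∎

### 3.2 Estimation for the Yule, the linear death and the sublinear death processes

Let $\theta_j=j$. Then
$$\frac{I_n(a)}a=\sum_{j=1}^n\frac1{j+a}-\sum_{j=1}^n\frac a{(j+a)^2}=\ln\frac{n+a}{1+a}+O(1).$$
This gives the first entry for $I_n(a)$ in Table 1. The other two are immediate from (1.2).

For fixed $\nu$, $\lambda$ and $\delta$, Theorem 3.2 now shows that consistent estimation at the time scale $t=1/s$ is possible exactly when
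$$n^{-2/\nu}\ll t\ll(\ln n)^{1/\nu}.$$
The risk is of order $1/n$ exactly when $t\asymp n^{-1/\nu}$. On either side of that scale we can identify the constant.

**Theorem 3.3.** *Let $\theta_j=j$, $0<\nu<1$ and $\lambda>0$. Let $s=s_n$, $a=s_n^\nu/\lambda$ and $\delta_n\to0$ satisfy $\delta_n^2I_n(a)\to\infty$. Suppose that $a/n\to0$ (long scales) or $a/n\to\infty$ (short scales). Then*
$$I_n(a)\,R_n(s_n,\delta_n)\to V,$$
*where $V$ is given in Table 2. The maximal risks of $\ln\widehat\phi(s_n)$ and $\widehat\nu(s_n)$ over $\mathcal N(\delta_n)$ attain these limits.*

*Proof.* Put $x_j=j/a$ and fix a large $L$. In the long case call $j$ a *main* index if $x_j>L$. There are at most $La=o(I_n(a))$ other indices. In the short case call every index main.

On the main indices, $w(x_j)$ is equivalent to $1/x_j$ in the long case and to $x_j$ in the short case. Here and below, such statements hold uniformly in $j$ as $n\to\infty$ and then $L\to\infty$. Consequently, uniformly bounded terms that are at most $(V+o(1))w(x_j)$ on the main indices have a sum at most $(V+o(1))I_n(a)$.

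*Lower bound.* Take $h$ from Table 2, so that $m_h=V$. By Lemmas 2.2 and 2.3, the preceding remark applies to the terms $\sup_{|\epsilon|\le c\delta_n}J_\epsilon(x_j)$. Since $\delta_n^{-2}=o(I_n(a))$, (3.5) gives $\liminf I_n(a)R_n\ge V$.

*Upper bound.* Take any sequence $\phi=\phi_n\in\mathcal N(\delta_n)$, and use the notation of Theorem 3.1. By (2.1) and (3.4), $I\sim I_n(a)\to\infty$ and $\nu_\phi(s)\to\nu$. From (3.1)–(3.3),
$$\Delta=-A/I+o_P(I^{-1/2}).$$
Put $\rho=1$ in the long case and $\rho=-1$ in the short case. Then
$$\frac{\mathcal I'(0)}I=\frac1I\sum_jp_j(1-p_j)(2p_j-1)\to\rho.$$
Since also $|\mathcal I''|\le\mathcal I$, we get $\widehat I-I=-\rho A+o_P(I^{1/2})$. The truncation in $\widehat\nu$ is inactive with probability tending to one, and so
$$\widehat\nu(s)-\nu_\phi(s)=(B+\nu\rho A)/I+o_P(I^{-1/2}).$$
In all four cases the error is therefore
$$\frac1I\sum_j\{k(sT_j)-\mathbb Ek(sT_j)\}+o_P(I^{-1/2}),$$
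with $k$ as in Table 2. By (3.1) and (3.3), the truncated error and this leading term are both $O(I^{-1/2})$ in $L^4$. Their difference is thus $o(I^{-1/2})$ in $L^2$. As $k$ is bounded, it remains to show that $\mathbb Ek(sT_j)^2\sim Vw(x_j)$ on the main indices.

By (3.4), $\varphi_n(z)=\phi(sz)/a$ converges to $z^\nu$ at $z=1,2$, together with two derivatives. In the long case,
$$x_j\,\mathbb E(1-e^{-zsT_j})=\frac{\varphi_n(z)}{1+\varphi_n(z)/x_j}\to\int_0^\infty(1-e^{-zt})\,\ell(t)\,dt.$$
In the short case,
$$x_j^{-1}\,\mathbb Ee^{-zsT_j}=\frac1{x_j+\varphi_n(z)}\to\int_0^\infty e^{-zt}u(t)\,dt.$$
Both limits hold with two derivatives in $z$. In each case $k^2$ is a linear combination of the displayed function of $t$, namely $1-e^{-zt}$ or $e^{-zt}$, and its first two $z$-derivatives at $z=1,2$. The claim follows from (2.5) and (2.6). ∎

### 3.3 Estimation of the leading order

We keep linear rates and now estimate the order at vanishing time scales. Fix $\kappa>0$, $M>0$ and $0<\nu_0<1$. Let $\mathcal C_\kappa=\mathcal C_\kappa(\nu_0,M)$ be the set of clocks for which there is a number $\nu_\infty(\phi)$ with
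$$\nu_\phi(s)\ge\nu_0,\qquad|\nu_\phi(s)-\nu_\infty(\phi)|\le M\phi(s)^{-\kappa}\qquad\text{for all }s>0.$$
This class contains all fractional clocks of order at least $\nu_0$.

Put $a_n=n^{\max\{1,\,2/(1+2\kappa)\}}$. The function $\widehat\phi$ increases continuously from $0$ to $\infty$. Let $\widehat s$ solve $\widehat\phi(\widehat s)=a_n$.

**Theorem 3.4.** *Let $\theta_j=j$. With constants depending only on $\kappa$, $M$ and $\nu_0$,*
$$\inf_{\widetilde\nu}\ \sup_{\phi\in\mathcal C_\kappa}\mathbb E_\phi\big(\widetilde\nu-\nu_\infty(\phi)\big)^2\asymp n^{-\min\{1,\ 4\kappa/(1+2\kappa)\}}.$$
*The estimator $\widehat\nu(\widehat s)$ attains this rate.*

*Proof. Upper bound.* Write $I=I_n(a_n)$. Since $a_n\ge n$, we have $I\ge n^2/(8a_n)$. Let $\phi(s_0)=a_n$ and $S=[s_0/2,2s_0]$.

On $S$ we have $a_n/2\le\phi\le2a_n$, because $\nu_\phi\le1$. At the endpoints of $S$, $|\ln(\phi/a_n)|\ge\nu_0\ln2$. Theorem 3.1 at these two points and the monotonicity of $\widehat\phi$ give $\Pr\{\widehat s\notin S\}\le C/I$.

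Next, $sA'(s)=-B(s)$, and $sB'(s)$ is the centred sum of the variables $(y-y^2)e^{-y}$ with $y=sT_j$. The square of this function is at most $Cye^{-y}$. Hence $A$, $B$, $sA'$ and $sB'$ have $L^2$ norms at most $C\sqrt I$ at each point of $S$. Integrating the derivatives over $S$ and using Minkowski's inequality, we find
$$\mathbb E\sup_{S}(|A|+|B|)^2\le CI.$$
The error never exceeds one. By (3.3) and the definition of $\mathcal C_\kappa$,
$$\mathbb E\big(\widehat\nu(\widehat s)-\nu_\infty\big)^2\le C\big(a_n/n^2+a_n^{-2\kappa}\big),$$
which has the stated order.

*Lower bound.* Put $\nu=\nu_0$ and $s=a_n^{1/\nu}$. We compare the clock $z^\nu$ with $\phi_1(z)=z^\nu q(z/s)^\epsilon$, where
$$q(z)=1+z,\quad\epsilon=c_0a_n^{-\kappa}\quad\text{if }\kappa<\tfrac12;\qquad\quad q(z)=z,\quad\epsilon=c_0n^{-1/2}\quad\text{if }\kappa\ge\tfrac12.$$
Here $0<c_0<\min\{M,\ 1-\nu,\ \nu/8\}$.

The function $\phi_1$ is positive on $(0,\infty)$, vanishes at $0$, and maps the upper half-plane into itself. It is therefore a complete Bernstein function (Schilling et al. 2012, Theorem 6.2), and hence a clock. Its local order is at least $\nu$, and $\nu_\infty(\phi_1)=\nu+\epsilon$.

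If $\kappa\ge1/2$, then $\phi_1$ is a fractional clock. If $\kappa<1/2$, then
$$|\nu_{\phi_1}(z)-\nu-\epsilon|=\frac\epsilon{1+z/s},\qquad\phi_1(z)\le a_n(1+z/s).$$
So $\phi_1\in\mathcal C_\kappa$ in both cases.

Put $x=j/a_n\le1$. The two Laplace transforms of $sT_j$ differ by
$$G(z)=\frac{xz^\nu(q(z)^\epsilon-1)}{(x+z^\nu)(x+z^\nu q(z)^\epsilon)}.$$
On $\Sigma$ we have $|\arg(z^\nu q^\epsilon)|\le3\pi/4$, which yields
$$|G(z)|\le C\epsilon\,|\ln q(z)|\max\{|q(z)|,1/|q(z)|\}^\epsilon\,w(|z|^\nu/x).$$
Lemma 2.1 now bounds the chi-square divergence $\chi_j^2$ between the two laws of $T_j$.

For $q=1+z$ we may take $b(r)=C\epsilon\min\{r,r^{\nu/4}\}$. Using $w(r^\nu/x)\le xr^{-\nu}$, we get $\chi_j^2\le C\epsilon^2j/a_n$.

For $q=z$ we may take $b(r)=C\epsilon\max\{r,1/r\}^{\nu/4}$. Substituting $r^\nu=xy$, we get $\chi_j^2\le C\epsilon^2(n/j)^{1/2}$.

In both cases $\sum_j\chi_j^2\le Cc_0^2$. The chi-square divergence between the two samples is then at most $e^{Cc_0^2}-1$. For small $c_0$ their total variation distance is at most $1/2$. Every estimator therefore errs by at least $\epsilon/2$, with probability at least $1/4$, under one of the two clocks. ∎

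The case $\kappa\ge1/2$ uses fractional clocks only. So the rate $n^{-1/2}$ cannot be improved uniformly even within the exact fractional model.

### 3.4 Some extensions

Theorem 3.2 also covers nonlinear rates.

**Corollary 3.1.** *Fix $0<\nu<1$, $\lambda>0$ and $0<\delta\le1/2$.*

*(i) Suppose that $\inf_j\theta_j>0$ and that $s$ is fixed. Then $R_n(s,\delta)\to0$ if and only if $\sum_j1/\theta_j=\infty$, that is, if and only if the birth process does not explode.*

*(ii) If $\theta_j=e^j$, then $\inf_{n,s}R_n(s,\delta)>0$.*

*Proof.* In (i), $w(\theta_j/a)\asymp1/\theta_j$. In (ii), $I_n(a)\le\sum_je^{-|j-\ln a|}\le4$. ∎

The rates in (ii) are one of the examples of Cahoy and Polito (2014, Section 3.3). In the exact fractional model, their regression slope then has variance of order $n^{-3}$. Yet on $\mathcal N(\delta)$ the local order cannot be estimated consistently at any scale.

## 4 Applications

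### 4.1 The least squares estimator

Let $\theta_j=j$ and $\xi_j=\ln j-n^{-1}\ln n!$. The estimator of Cahoy and Polito is
$$\widehat\nu_{ls}=-1/\widehat a_1,\qquad\widehat a_1=\sum_j\xi_j\ln T_j\Big/\sum_j\xi_j^2.$$
Under $\phi_0$, the variable $\ln T_j$ has mean $-\nu^{-1}\ln(\lambda j)-\gamma$, where $\gamma$ is Euler's constant, and variance $\sigma^2=\pi^2(1/(3\nu^2)-1/6)$. Their Theorem 3.1 gives $\sqrt n(\widehat\nu_{ls}-\nu)\xrightarrow{d}N(0,\nu^4\sigma^2)$.

**Theorem 4.1.** *Let $\theta_j=j$.*

*(i) If $\phi\in\mathcal C_\kappa$ with $\kappa>1/2$, and $\nu=\nu_\infty(\phi)$, then $\sqrt n(\widehat\nu_{ls}-\nu)\xrightarrow{d}N(0,\nu^4\sigma^2)$.*

*(ii) Let $0<\nu<1$, $0<\kappa\le1/2$ and $\phi(s)=s^\nu+s^{\nu(1-\kappa)}$. Then $\phi\in\mathcal C_\kappa(\nu/2,2)$ and $\nu_\infty(\phi)=\nu$. If $\kappa=1/2$, the limit in (i) becomes $N(-\pi\nu,\nu^4\sigma^2)$. If $\kappa<1/2$, then*
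$$n^\kappa(\widehat\nu_{ls}-\nu)\xrightarrow{P}-\frac{\pi\nu\kappa^2}{(1-\kappa)^2\sin\pi\kappa}.$$

*Proof.* In (ii), $\nu-\nu_\phi(s)=\nu\kappa/(1+s^{\nu\kappa})$ and $\phi(s)^\kappa\le2(1+s^{\nu\kappa})$. This proves membership in the class.

We first treat the random part of $\widehat a_1$, for any $\phi\in\mathcal C_\kappa$. Markov's inequality and (1.1) give
$$\Pr\{T_j>t\}\le2\phi(1/t)/j,\qquad\Pr\{T_j\le t\}\le ej/\phi(1/t).$$
Let $\phi(s_j)=j$. Since $\nu_\phi\ge\nu_0$, we obtain $\Pr\{|\ln(s_jT_j)|>y\}\le5e^{-\nu_0y}$. The Laplace transform of $s_jT_j$ tends to $1/(1+z^\nu)$. Thus $\operatorname{Var}\ln T_j\to\sigma^2$, and the fourth central moments are bounded.

Also $\xi_j=1+\ln(j/n)+O(\ln n/n)$, so $\sum\xi_j^2\sim n$ and $\sum\xi_j^4=O(n)$. Lyapunov's theorem gives
$$\sqrt n\,(\widehat a_1-\mathbb E\widehat a_1)\xrightarrow{d}N(0,\sigma^2).$$

We now compute the bias. Integrating $\nu_\phi-\nu$ with respect to $\ln s$ shows that $\phi(s)=\phi_0(s)(1+O(s^{-\kappa\nu}))$ as $s\to\infty$, for a suitable $\lambda$. By the identity $\ln t=\int_0^\infty(e^{-s}-e^{-st})\,ds/s$, the mean of $\ln T_j$ exceeds its value under $\phi_0$ by
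$$m_j=\int_0^\infty\Big(\frac j{j+\phi_0(s)}-\frac j{j+\phi(s)}\Big)\frac{ds}s.$$
Hence $\mathbb E\widehat a_1+1/\nu=\sum\xi_jm_j/\sum\xi_j^2$.

In (i) we may use the expansion of $\phi$ with an exponent $\kappa\in(1/2,1)$. The range $s\le1$ contributes $O(1/j)$ to $m_j$. The range $s>1$ contributes at most
$$C\int_0^\infty s^{-\kappa\nu}w(s^\nu/j)\,\frac{ds}s=O(j^{-\kappa}).$$
So the bias is $O(n^{-\kappa})=o(n^{-1/2})$.

In (ii) we have $\lambda=1$, and the substitution $s^\nu=jy$ gives
$$j^\kappa m_j=\frac1\nu\int_0^\infty\frac{y^{-\kappa}\,dy}{(1+y)(1+y+j^{-\kappa}y^{1-\kappa})}\to\frac{\pi\kappa}{\nu\sin\pi\kappa}.$$
Since $\int_0^1(1+\ln y)y^{-\kappa}dy=-\kappa/(1-\kappa)^2$, it follows that
$$n^\kappa\big(\mathbb E\widehat a_1+1/\nu\big)\to-\frac{\pi\kappa^2}{\nu(1-\kappa)^2\sin\pi\kappa}.$$
The map $y\mapsto-1/y$ has derivative $\nu^2$ at $-1/\nu$. The delta method completes the proof. ∎

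For $\kappa<1/2$, the regression therefore loses a power of $n$ against Theorem 3.4. For example, at $\kappa=1/4$ its error in (ii) is of order $n^{-1/4}$, while the minimax error is of order $n^{-1/3}$.

### 4.2 Testing for heavy tails

For $\eta>0$, consider the tempered clock
$$\phi_\eta(s)=\{(s+\eta)^\nu-\eta^\nu\}/\lambda,$$
and put $\zeta=\eta^\nu/\lambda$. Its inter-event times have moments of all orders, whereas those of $\phi_0$ have infinite mean.

A direct computation gives $0\le\nu_{\phi_\eta}-\nu\le\nu\zeta/\phi_\eta$. Hence $\phi_\eta\in\mathcal C_1(\nu,\nu\zeta)$, and $\widehat\nu_{ls}$ has the same limit law under the two clocks. The next result shows how slowly any procedure separates them.

**Theorem 4.2.** *Let $\theta_j=j$, and fix $0<\nu<1$ and $\lambda,\eta>0$. Let $e_n$ be the smallest sum of the two error probabilities of a test of $\phi_0$ against $\phi_\eta$. Then*
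$$e_n=n^{-c_*+o(1)},\qquad c_*=\zeta(1-\nu)\nu^{\nu/(1-\nu)}.$$
*Moreover, for every $n$, with $H_n=\sum_{j\le n}1/j$,*
$$e_n\ge1-\Big(1-\exp\{-(2^{1-\nu}-1)\zeta H_n\}\Big)^{1/2}.\tag{4.1}$$

*Proof.* Put $\psi(v)=\zeta(v^\nu-v)$. Its maximum on $[0,1]$ is $c_*$.

The tempered subordinator is an exponential tilt of the stable one. On $[0,\tau]$ the likelihood ratio is $\exp\{-\eta D(\tau)+\zeta\tau\}$, and its $v$th moment under $\phi_0$ is $e^{-\psi(v)\tau}$.

Reveal the variables $E_j$ and the path of $D$ on $[0,\tau_n]$. This can only reduce $e_n$. The Hellinger affinity of the enlarged experiment is
$$\mathcal A=\mathbb E\,e^{-\psi(1/2)\tau_n}\ge e^{-\psi(1/2)H_n},$$
by Jensen's inequality. The total variation distance is at most $(1-\mathcal A^2)^{1/2}$, which proves (4.1).

Next put $m=\lceil H_n\rceil+2$. Since $\operatorname{Var}\tau_n<2$, we have $\Pr\{\tau_n\le m\}\ge1/2$. On this event, and given the $E_j$, the data are a function of $m$ independent pieces of $D$ of unit length. Chernoff's theorem (Chernoff 1952) states that the least sum of errors for $m$ independent, identically distributed observations is $(\mu+o(1))^m$, where $\mu$ is the minimum over $v\in[0,1]$ of the $v$th moment of their likelihood ratio. Here $\mu=e^{-c_*}$. Hence $e_n\ge n^{-c_*+o(1)}$.

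For the converse, put $W=\sum_{\zeta<j\le n}T_j$, and decide for $\phi_\eta$ when $\eta W\le\zeta\ln n$. For $0<v<1$, Markov's inequality bounds the two error probabilities by
$$n^{v\zeta}\prod_{\zeta<j\le n}\frac j{j+v^\nu\zeta}\qquad\text{and}\qquad n^{-(1-v)\zeta}\prod_{\zeta<j\le n}\frac j{j-(1-v^\nu)\zeta}.$$
Both are $O(n^{-\psi(v)})$. Choose $v$ to maximize $\psi$. ∎

As an illustration, take $\nu=3/4$, which is close to the least squares estimate that Cahoy and Polito obtained from 25 salamander branching times. Take $\zeta=1$, so that tempering already acts at the scale of the first inter-birth time. Then (4.1) gives $e_{25}>0.28$, and $e_n>0.1$ for every $n\le3500$.

## 5 Concluding remarks

For linear rates and $0<\nu<1$, the accuracy $n^{-1/2}$ of the regression method refers to the kernel at times of order $n^{-1/\nu}$. Carrying it over to any fixed time scale rests on the assumed form of the kernel. When the kernel is known only up to a factor $1\pm\delta$, no estimator does better there than $(\ln n)^{-1/2}$. For the leading order on $\mathcal C_\kappa$, the rate $n^{-1/2}$ remains attainable exactly when $\kappa\ge1/2$.

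Three questions are left open. At $a\asymp n$ we determined the order of the risk but not its constant. The estimator in Theorem 3.4 uses $\kappa$, and we have not found the cost of adapting to it. Finally, Theorems 3.2 and 3.3 exclude the Markovian case $\nu=1$.
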